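# Learning Noisy Populations at Every Noise Level: A Polynomial-Time Algorithm via Ghost Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

A noisy population is a distribution on $k$ unknown strings in $\{\pm1\}^n$, observed after each bit is flipped independently with probability $(1-\mu)/2$. It can be learned in polynomial time for constant $\mu$, but the exponents of known algorithms diverge as $\mu\to0$. Such growth is unavoidable for any method that identifies the strings. In this work, we show that the observed distribution can nevertheless be learned to total variation error $\varepsilon$ in time $\mathrm{poly}(n,k,1/\varepsilon)$, with no dependence on the noise. We assume no separation between the strings and no lower bound on their weights. The noise rates may be arbitrary known values, one per coordinate, or a single unknown value. Consequently, individual records can be denoised almost Bayes-optimally in time polynomial in $n$, $k$ and $1/\mu$. The algorithm splits each observation into two conditionally independent samples. It also learns any mixture of $k$ product distributions with marginals bounded away from $0$ and $1$ in polynomial time from two samples per individual. With one sample per individual, statistical query algorithms for that task have superpolynomial complexity.

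## 1 Introduction

Population recovery is a basic model of unsupervised learning from corrupted records (Dvir et al., 2012; Wigderson & Yehudayoff, 2012). Each individual holds one of $k$ unknown binary strings and reports it after flipping every bit independently with probability $(1-\mu)/2$. This is the randomized response mechanism of local privacy, where stronger privacy requires a smaller $\mu$. The regime $\mu\to0$ is therefore a natural one.

For constant $\mu$, the problem is well understood. Wigderson & Yehudayoff (2012) recover the strings and their weights to accuracy $\varepsilon$ in time $\mathrm{poly}(k^{\log k},n,1/\varepsilon)$. Lovett & Zhang (2015) improve $k^{\log k}$ to $k^{\log\log k}$, and De, Saks & Tang (2016) obtain $\mathrm{poly}(n)\cdot(k/\varepsilon)^{\tilde O(1/\mu^4)}$. None of these bounds is polynomial when $\mu\to0$. Indeed, identifying the strings can require $k^{\log_2(1/\mu)}$ samples, up to a constant factor (cf. Remark 2.1).

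This obstruction does not apply to learning the *distribution* of the reports, a problem studied by Kearns et al. (1994) under the name of Hamming ball mixtures. By a covering argument, $\tilde O(kn/\varepsilon^2)$ samples suffice at every noise level. Whether polynomial *time* suffices has, to our knowledge, remained open. The known noise-independent guarantees come from algorithms for general mixtures of product distributions, whose running times are exponential in $k$ (Feldman et al., 2008; Chen & Moitra, 2019).

A promising tool is the implicit compression of high-order moment tensors, developed for Gaussian mixtures by Liu & Li (2022) and Diakonikolas & Kane (2024). The latter work obtains polynomial-time density estimation when all means lie in one ball of radius $O(\sqrt{\log k})$. A general population has no such ball. To apply the method locally, one must first locate the components. One must also prevent light, unlocated components from corrupting the estimates of heavier ones.

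In this work, we resolve both difficulties. Our contributions are the following.

- We split each report into a sample and a *ghost sample* that are independent given the hidden string (cf. Lemma 2.1). Their cross moments have rank at most $k$ under any feature map. This lets us learn a $k$-dimensional subspace describing all heavy components near a given center, wherever the other components lie (cf. Theorem 3.1).
- From that subspace alone, we extract new centers within distance $O(\sqrt{\log k})$ of those components (cf. Lemma 4.1). This gives a cover of all heavy components whose size and radius do not depend on the weight threshold (cf. Theorem 4.1).
- We learn every noisy population in time $\mathrm{poly}(n,k,1/\varepsilon)$, uniformly in the noise (cf. Theorem 5.1 and Corollary 5.1). We deduce almost Bayes-optimal denoising, and exact recovery of separated populations, in time polynomial in $1/\mu$ (cf. Corollaries 5.2 and 5.3).
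- We learn mixtures of $k$ product distributions with marginals bounded away from $0$ and $1$ in polynomial time from two samples per individual (cf. Theorem 5.2).

## 2 Preliminaries

**Notations.** We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix. For a function on $\{\pm1\}^n$, let $\|f\|_1=\sum_y|f(y)|$. The entrywise product is $\circ$, and $z_{\le i}=(z_1,\dots,z_i)$. For $a\in[-1,1]^n$, the product distribution with mean $a$ is
$$P_a(y)=\prod_{i=1}^n\frac{1+a_iy_i}{2}.$$
Unless stated otherwise, $\mathrm{poly}(\cdot)$ has absolute degree and coefficients. Running times count arithmetic operations on real numbers and also bound the number of samples. We treat symmetric eigendecomposition and convex quadratic minimization over a ball as polynomial-time primitives.

**Problem Setup.** A *noisy population* consists of unknown strings $x_1,\dots,x_k\in\{\pm1\}^n$, unknown weights $\pi_1,\dots,\pi_k$, and a vector $\mu\in[0,1]^n$. A report $Y$ is obtained by drawing $U\sim\pi$ and flipping the $i$-th bit of $x_U$ with probability $(1-\mu_i)/2$, independently over $i$. Its law is
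$$P=\sum_{u=1}^k\pi_uP_{a_u},\qquad a_u=\mu\circ x_u.$$
The learner knows $k$. It also knows $\mu$, except in Corollary 5.1. A component is *$\eta$-heavy* if $\pi_u\ge\eta$, and *light* otherwise.

For $\varepsilon\in(0,1)$, an algorithm *$\varepsilon$-learns* $P$ if it outputs a function $\hat P\ge0$ such that

- $\|\hat P-P\|_1\le\varepsilon$;
- $\hat P$ can be evaluated in polynomial time;
- $\hat P/\|\hat P\|_1$ can be sampled in expected polynomial time.

The normalized distribution is then within total variation distance $\varepsilon$ of $P$.

**Remark 2.1.** The standard parity example shows why identifying the strings is harder. Let $k=2^{d-1}$, and consider the uniform populations on the even and on the odd strings of length $d$. Repeat each bit $\Delta$ times and use a common rate $\mu$. Let $P_\pm$ be the laws of a noisy constant block. The two report distributions differ by $2\big((P_+-P_-)/2\big)^{\otimes d}$, and the total variation distance between $P_+$ and $P_-$ is at most $\mu\sqrt\Delta$. Distinguishing the populations thus requires $\Omega\big((\mu\sqrt\Delta)^{-d}\big)$ samples. For $\Delta=1$, this is $\Omega(k^{\log_2(1/\mu)})$.

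**Ghost Sample Construction.** Most of our analysis uses only the following form of access.

**Definition 2.1.** A *paired source* with weights $\pi$ and means $a_1,\dots,a_k\in[-1,1]^n$ draws a hidden $U\sim\pi$ and returns $Z,Z'\in[-2,2]^n$. Given $U=u$, all $2n$ coordinates are independent, and $Z$ and $Z'$ have the same law, with mean $a_u$.

**Lemma 2.1.** *One report from a noisy population can be converted, in time $O(n)$, into one draw from a paired source with the same weights and with means $a_u=\mu\circ x_u$.*

The conversion is possible because $a_{u,i}^2=\mu_i^2$ is known. All proofs are given in the appendix.

## 3 Local Subspace Learning

We represent a displacement $\delta\in\mathbb R^j$ by the product vector
$$\Phi(\delta)=\bigotimes_{i=1}^j(1,\ \delta_i/4)\in(\mathbb R^2)^{\otimes j}.$$
In the standard basis $(e_S)_{S\subseteq[j]}$, we have $\langle\Phi(\delta),e_S\rangle=\prod_{i\in S}(\delta_i/4)$. Moreover,
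$$1\le\|\Phi(\delta)\|\le e^{\|\delta\|^2/32}.\tag{1}$$
Since the ambient dimension is $2^j$, we store subspaces implicitly, in tensor-train form (Oseledets, 2011).

**Definition 3.1.** Let $d_0=1$ and $d_i=\min\{k,2d_{i-1}\}$. A *chain* of length $j$ is given by matrices $A_i\in\mathbb R^{d_i\times2d_{i-1}}$, $i\in[j]$, with orthonormal rows. It represents the map $T=T_j$, where
$$T_0=1,\qquad T_i=A_i(T_{i-1}\otimes I_2).$$

The rows of $T$ are orthonormal (cf. Lemma A.1), so $T^\top T$ is an orthogonal projection of rank at most $k$.

**Theorem 3.1.** *Consider a paired source in dimension $j$. Given $c\in[-1,1]^j$, $R\ge0$ and $\eta,\xi,\beta\in(0,1)$, one can compute a chain $T$ in time $\mathrm{poly}(j,k,e^R,1/\eta,1/\xi,1/\beta)$ such that, with probability at least $1-\beta$,*
$$\big\|(I-T^\top T)\,\Phi(a_u-c)\big\|\le\xi$$
*for every $\eta$-heavy $u$ with $\|a_u-c\|^2\le R$.*

**Remark 3.1.** The algorithm adds one tensor factor at a time and projects back to $k$ dimensions, as in Liu & Li (2022) and Diakonikolas & Kane (2024). What matters for us is that Theorem 3.1 places no condition on components far from $c$. Their features may be exponentially large, so we truncate them, which distorts them arbitrarily. Because of the ghost sample, each distorted component still contributes only a positive semidefinite matrix of rank one. Thus $k$ dimensions always suffice to retain the nearby components.

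## 4 Covering the Population

Theorem 3.1 runs in polynomial time when $R$ is logarithmic. We now find centers that are this close to the components.

### 4.1 Recentering by Sequential Prediction

Throughout, let $R_0=100\ln(64k)$.

**Lemma 4.1.** *There is a randomized procedure that takes a chain $T$ of length $j$ and a point $c\in[-1,1]^j$, uses no samples, and returns $c'\in[-1,1]^j$ in time $\mathrm{poly}(j,k)$. For every $a\in[-1,1]^j$ with $\|(I-T^\top T)\Phi(a-c)\|\le1/4$,*
$$\Pr\big[\|c'-a\|^2\le R_0\big]\ge\frac1{8k}.$$

**Remark 4.1.** The chain defines a distribution $Q_T$ on $\{\pm1\}^j$ whose conditional probabilities are efficiently computable. Each product vector near the row space of $T$ defines a product distribution, which is dominated by $4kQ_T$ on most of its mass. A dominating distribution predicts the bits of a sequence with cumulative squared error $O(\log k)$ (Solomonoff, 1978; Hutter & Muchnik, 2007). Our procedure samples a path from $Q_T$ and reads the new center from the *predictions* made along it. The resulting radius depends on neither the old radius nor the weight of the component.

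### 4.2 A Cover Independent of the Weight Threshold

We process the coordinates one at a time, extending and pruning a list of candidates as in Dvir et al. (2012). Pruning uses the following elementary fact.

**Lemma 4.2.** *Let $Z$ have independent coordinates in $[-2,2]$ and mean $a$. Let $L$ be a finite set containing a point within squared distance $\rho$ of $a$. With probability at least $1-\beta$, the point of $L$ nearest to $Z$ is within squared distance $2\rho+512\ln(|L|/\beta)$ of $a$.*

Pruning shortens the list and enlarges the radius. Lemma 4.1 then resets the radius to $R_0$, so errors do not accumulate across coordinates. Let
$$\Lambda=\lceil\ln(1000nk)\rceil,\qquad K=48k^2\Lambda^2.$$

**Theorem 4.1.** *Given a paired source and $\eta\in(0,1)$, one can compute a list $L\subset[-1,1]^n$ of at most $K$ points in time $\mathrm{poly}(n,k,1/\eta)$ such that, with probability at least $0.99$, every $\eta$-heavy mean is within squared distance $R_0$ of $L$.*

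Only the running time depends on $\eta$. We may therefore choose $\eta$ last, so that the light components are negligible even after their effect is amplified by later estimation steps.

On coordinates with little noise, an approximate center is not enough, since likelihood ratios there may be unbounded. On these coordinates we list the strings exactly.

**Corollary 4.1.** *Consider a noisy population with $\mu_i>1/2$ for all $i$. In time $\mathrm{poly}(n,k,1/\eta)$, one can compute a list of at most $(2k)^{O(1)}K$ strings that contains every $\eta$-heavy string with probability at least $0.98$.*

## 5 Polynomial-Time Learning

### 5.1 Noisy Populations

We now state the main result.

**Theorem 5.1.** *There is an algorithm that, for every $\mu\in[0,1]^n$, $\varepsilon$-learns any noisy population of $k$ strings with probability at least $0.95$, in time $\mathrm{poly}(n,k,1/\varepsilon)$. The polynomial does not depend on $\mu$.*

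The proof turns the local subspaces into polynomially many explicit functions whose span approximates every heavy $P_{a_u}$. It then fits $P$ by least squares. Since the sample size does not depend on $\mu$, an unknown common rate can be handled by a grid search.

**Corollary 5.1.** *If all $\mu_i$ equal one unknown value in $[0,1]$, then $P$ can be $\varepsilon$-learned with probability at least $0.9$ in time $\mathrm{poly}(n,k,1/\varepsilon)$.*

### 5.2 Denoising and Exact Recovery

Even when the population cannot be identified, we can reconstruct an individual's record almost as well as an oracle that knows it.

**Corollary 5.2.** *Let $\mu_{\min}=\min_i\mu_i>0$. In time $\mathrm{poly}(n,k,1/\varepsilon,1/\mu_{\min})$, one can compute an efficiently evaluable map $\hat x:\{\pm1\}^n\to\{\pm1\}^n$ such that, with probability at least $0.95$, for every $i$,*
$$\Pr[\hat x_i(Y)\ne x_{U,i}]\le\min_{f:\{\pm1\}^n\to\{\pm1\}}\Pr[f(Y)\ne x_{U,i}]+\varepsilon.$$

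For separated populations, we recover the strings themselves.

**Corollary 5.3.** *There is an absolute constant $C$ with the following property. Suppose all coordinates have rate $\mu>0$, all weights are at least $\eta$, and all pairwise Hamming distances are at least $C\mu^{-2}\ln\frac{2n}{\eta\mu}$. Then the strings can be recovered exactly with probability at least $0.9$ in time $\mathrm{poly}(n,1/\eta,1/\mu)$.*

The separation is optimal up to the logarithmic factor. By Remark 2.1, separation $\Delta=o(\mu^{-2})$ can require $k^{\omega(1)}$ samples.

### 5.3 Product Mixtures from Two Samples per Individual

If each individual reports twice, the splitting step is unnecessary. The noise rates may then be unknown and may vary across both coordinates and components.

**Theorem 5.2.** *Fix $\gamma\in(0,1]$. Let $P=\sum_{u=1}^k\pi_uP_{a_u}$ have arbitrary weights and arbitrary means $a_u\in[-1+\gamma,1-\gamma]^n$. Given independent pairs drawn from $\sum_u\pi_uP_{a_u}\otimes P_{a_u}$, one can $\varepsilon$-learn $P$ with probability at least $0.95$ in time $(2nk/\varepsilon)^{O_\gamma(1)}$.*

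**Remark 5.1.** The second sample is essential for statistical query algorithms, by the usual parity argument (Blum et al., 1994; see also Chen & Moitra, 2019). For $S\subseteq[n]$ of size $d$, the distribution $2^{-n}\big(1+2^{-d}\prod_{i\in S}y_i\big)$ is a mixture of $k=2^{d-1}$ products with means in $\{0,\pm\frac12\}^n$. Any two such distributions are at $\ell_1$ distance $1/(2k)$. By Parseval's identity, a $[-1,1]$-valued query of tolerance $\tau$ distinguishes at most $\tau^{-2}$ of them from the uniform distribution. Learning to accuracy below $1/(4k)$ with $q$ single-sample queries therefore requires $q/\tau^2=\Omega\big(\binom nd\big)$.

## 6 Other Related Literature

**Population Recovery.** Moitra & Saks (2013) give a polynomial-time algorithm for every constant erasure probability. For bit flips without a bound on the support size, the sample complexity is exponential in $n^{1/3}$ (Polyanskiy et al., 2017; De, O'Donnell & Servedio, 2020). Lovett & Zhang (2017) handle unknown noise rates in quasi-polynomial time. The regime of Corollary 4.1 was already known to be tractable by De, Saks & Tang (2016). We include a short direct proof, which also keeps the list size independent of $\eta$.

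**Mixture Learning.** The closest techniques to ours are those of Liu & Li (2022) and Diakonikolas & Kane (2024), discussed in Remark 3.1. Gatmiry et al. (2024) alternate local estimation with updates of approximate centers, and learn Gaussian mixtures in quasi-polynomial time. Low-rank cross moments of conditionally independent views are standard in spectral learning (Anandkumar et al., 2012), where guarantees usually depend on a condition number. Splitting one observation into independent parts is known as data fission (Leiner et al., 2025). Lemma 2.1 is an instance of the fact that randomized response can simulate any binary-input channel with the same privacy level (Kairouz et al., 2015).

**Product States.** Chains also appear in quantum information as matrix product states. Sequential compression is used for their tomography by Cramer et al. (2010), and the sampling routine in Lemma A.1 is standard there (Ferris & Vidal, 2012). Bakshi et al. (2025) maintain covers of product states while adding one site at a time. Their general algorithm is polynomial for constant fidelity, whereas the fidelity relevant to Lemma 4.1 is of order $1/k$.

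## 7 Concluding Remarks

We have shown that the distribution of a noisy population can be learned in polynomial time uniformly over all noise levels, although its strings cannot. Our learner is improper, and its exponent is a large absolute constant that we have not optimized. It remains open whether a mixture of $k$ strings can be returned in polynomial time, and whether Theorem 5.2 extends to marginals arbitrarily close to $0$ or $1$.

# Appendix

Appendix A collects two technical facts and proves Lemma 2.1. Appendices B, C and D prove the results of Sections 3, 4 and 5, respectively. Every subroutine uses fresh samples and fresh randomness.

## A Technical Lemmas

**Lemma A.1.** *Let $T$ be a chain of length $j$.*

1. *$TT^\top=I$.*
2. *The vector $T(v_1\otimes\dots\otimes v_j)$ can be computed in time $\mathrm{poly}(j,k)$. This remains true if the entries of the $v_i\in\mathbb R^2$ are replaced by affine functions of a formal variable.*
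3. *Let $\{f_+,f_-\}$ be an orthonormal basis of $\mathbb R^2$, and put $f_b=f_{b_1}\otimes\dots\otimes f_{b_j}$. Then $b\mapsto\|Tf_b\|^2/d_j$ is a probability distribution, and the probability of any prefix can be computed in time $\mathrm{poly}(j,k)$.*

*Proof.* Part 1 follows by induction from $T_iT_i^\top=A_i(T_{i-1}T_{i-1}^\top\otimes I_2)A_i^\top$. For part 2, iterate $w_i=A_i(w_{i-1}\otimes v_i)$ from $w_0=1$. With a formal variable, the entries are polynomials of degree at most $j$.

For part 3, note that $\sum_b\|Tf_b\|^2=\operatorname{tr}(TT^\top)=d_j$. Define $A_{i,\pm}w=A_i(w\otimes f_\pm)$, and set
$$E_j=I,\qquad E_{i-1}=A_{i,+}^\top E_iA_{i,+}+A_{i,-}^\top E_iA_{i,-}.$$
The prefix $(b_1,\dots,b_i)$ has probability $w^\top E_iw/d_j$, where $w=A_{i,b_i}\cdots A_{1,b_1}1$. ∎

**Lemma A.2.** *If $p$ and $q$ are distributions on $\{\pm1\}$ with means $s$ and $t$, then $\sum_b\sqrt{p(b)q(b)}\le e^{-(s-t)^2/8}$.*

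*Proof.* Call the sum $\alpha$. By Cauchy–Schwarz,
$$|s-t|=\sum_b\big|\sqrt{p(b)}-\sqrt{q(b)}\big|\big(\sqrt{p(b)}+\sqrt{q(b)}\big)\le2\sqrt{1-\alpha^2}.$$
Hence $\alpha^2\le1-(s-t)^2/4\le e^{-(s-t)^2/4}$. ∎

### A.1 Proof of Lemma 2.1

Given $Y$, draw $(b_i,b_i')\in\{\pm1\}^2$ independently over $i$, with probabilities
$$\frac14\Big(1+\frac{Y_i(b_i+b_i')}{2}+\frac{\mu_i^2b_ib_i'}{4}\Big).$$
These sum to one. The bracket is at least $\mu_i^2/4$ when $b_i=b_i'$ and equals $1-\mu_i^2/4$ otherwise, so they are nonnegative.

Given $U=u$, the $Y_i$ are independent with means $a_{u,i}$, and $a_{u,i}^2=\mu_i^2$. The pairs are therefore independent over $i$, and $(b_i,b_i')$ has law
$$\frac{1+a_{u,i}b_i/2}{2}\cdot\frac{1+a_{u,i}b_i'/2}{2}.$$
Return $Z=2b$ and $Z'=2b'$. ∎

## B Omitted Proof in Section 3

### B.1 Proof of Theorem 3.1

The case $j=0$ is trivial. For $j\ge1$, set
$$\kappa=\frac{\xi e^{-R/32}}{2\sqrt j},\qquad B=\frac{2ke^{R/8}}{\kappa},\qquad \tau=\frac{\eta\kappa^2}{2},\qquad N=\Big\lceil\frac{jB^4}{\beta\tau^2}\Big\rceil.$$

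*The algorithm.* Suppose $T_{i-1}$ has been constructed. Define
$$G(z)=(T_{i-1}\otimes I_2)\,\Phi(z_{\le i}-c_{\le i}),\qquad \tilde G(z)=G(z)\,\mathbf 1\{\|G(z)\|\le B\}.$$
Both are efficiently computable by Lemma A.1. Let $\hat M$ be the symmetric part of the average of $\tilde G(Z)\tilde G(Z')^\top$ over $N$ fresh pairs. The rows of $A_i$ are orthonormal eigenvectors for the $d_i$ largest eigenvalues of $\hat M$. Write $\Pi=I-A_i^\top A_i$.

*The rank bound.* Condition on $T_{i-1}$, and let $g_u=\mathbb E[\tilde G(Z)\mid U=u]$. By Definition 2.1,
$$M:=\mathbb E\hat M=\sum_{u=1}^k\pi_ug_ug_u^\top.$$
This matrix is positive semidefinite and has rank at most $k$. Since $\mathbb E\|\hat M-M\|_F^2\le B^4/N$, we have $\|\hat M-M\|\le\tau$ except with probability $\beta/j$. Assume that this holds at all $j$ steps.

If $\Pi\ne0$, then $d_i=k$. By Weyl's inequality, every unit vector $v$ in the range of $\Pi$ then satisfies $v^\top\hat Mv\le\lambda_{k+1}(\hat M)\le\tau$. Thus
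$$\pi_u\langle v,g_u\rangle^2\le v^\top Mv\le2\tau.$$
Whether or not $\Pi=0$, every $\eta$-heavy $u$ therefore satisfies
$$\|\Pi g_u\|\le\sqrt{2\tau/\eta}=\kappa.\tag{2}$$

*The truncation bias.* Fix an $\eta$-heavy $u$ such that $\delta=a_u-c$ has $\|\delta\|^2\le R$. Write $\mathbb E_u$ for expectation given $U=u$, and let $\sigma_l^2\le4$ be the conditional variance of $Z_l$. By independence of the coordinates, $\Phi(Z_{\le i}-c_{\le i})$ has mean $\Phi(\delta_{\le i})$ and second-moment matrix $\bigotimes_{l\le i}C_l$, where
$$C_l=\begin{pmatrix}1&\delta_l/4\\ \delta_l/4&(\delta_l^2+\sigma_l^2)/16\end{pmatrix}.$$
The matrix $(1+\delta_l^2/8)I-C_l$ has nonnegative diagonal entries, and its determinant is at least $\frac34\cdot\frac{\delta_l^2}{8}-\frac{\delta_l^2}{16}\ge0$. Hence $\|C_l\|\le1+\delta_l^2/8$, and the tensor product has norm at most $e^{R/8}$.

Since $T_{i-1}\otimes I_2$ has at most $2k$ rows, which are orthonormal, $\mathbb E_u\|G(Z)\|^2\le2ke^{R/8}$. Consequently,
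$$\|g_u-\mathbb E_uG(Z)\|\le\mathbb E_u\|G(Z)\|^2/B\le\kappa.$$
Together with (2), this gives
$$\big\|\Pi\,(T_{i-1}\otimes I_2)\,\Phi(\delta_{\le i})\big\|\le2\kappa.\tag{3}$$

*Summing the errors.* Let
$$r_i^2=\big\|(I-T_i^\top T_i)\Phi(\delta_{\le i})\big\|^2=\|\Phi(\delta_{\le i})\|^2-\|T_i\Phi(\delta_{\le i})\|^2.$$
By the Pythagorean theorem and (3),
$$r_i^2=\Big(1+\frac{\delta_i^2}{16}\Big)r_{i-1}^2+\big\|\Pi(T_{i-1}\otimes I_2)\Phi(\delta_{\le i})\big\|^2\le e^{\delta_i^2/16}r_{i-1}^2+4\kappa^2.$$
Since $r_0=0$, we obtain $r_j^2\le4j\kappa^2e^{R/16}=\xi^2$. ∎

## C Omitted Proofs in Section 4

### C.1 Proof of Lemma 4.1

Let $f_\pm=(1,\pm1)/\sqrt2$ and $Q_T(b)=\|Tf_b\|^2/d_j$. Define $h:[-2,2]\to[-\frac45,\frac45]$ by $h(t)=8t/(16+t^2)$. This is a bijection, with
$$h'(t)=\frac{8(16-t^2)}{(16+t^2)^2}\ge\frac15.$$

*The procedure.* Using Lemma A.1, sample $b\sim Q_T$ and compute the predictions
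$$q_i=\mathbb E_{Q_T}[b_i\mid b_1,\dots,b_{i-1}].$$
On prefixes of probability zero, define the conditional distribution to be uniform. Clip $q_i$ to $[-\frac45,\frac45]$ and apply $h^{-1}$ to obtain $\hat\delta_i$. Return $c+\hat\delta$, clipped to $[-1,1]^j$. Writing $\delta=a-c$ and $h_i=h(\delta_i)$, we have
$$\|c'-a\|^2\le25\sum_{i=1}^j(q_i-h_i)^2.\tag{4}$$

*Domination.* Let $\psi=\Phi(\delta)/\|\Phi(\delta)\|$, and define
$$p(b)=\langle\psi,f_b\rangle^2=\prod_{i=1}^j\frac{(1+b_i\delta_i/4)^2}{2(1+\delta_i^2/16)}=\prod_{i=1}^j\frac{1+h_ib_i}{2}.$$
Put $\psi'=T^\top T\psi$. By the hypothesis and (1), $\|\psi-\psi'\|\le1/4$. Also,
$$|\langle\psi',f_b\rangle|=|\langle T\psi,Tf_b\rangle|\le\sqrt{kQ_T(b)}.$$
If $p(b)>4kQ_T(b)$, then $|\langle\psi',f_b\rangle|<|\langle\psi,f_b\rangle|/2$, so $p(b)\le4\langle\psi-\psi',f_b\rangle^2$. Summing over these $b$ gives
$$\Pr_{b\sim p}\big[p(b)>4kQ_T(b)\big]\le4\|\psi-\psi'\|^2\le\tfrac14.\tag{5}$$

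*Prediction error.* The value $q_i$ depends only on $b_1,\dots,b_{i-1}$. Summing out $b_j,b_{j-1},\dots,b_1$ in turn, and applying Lemma A.2 each time, yields
$$\mathbb E_{b\sim p}\left[\sqrt{\frac{Q_T(b)}{p(b)}}\,\exp\Big(\frac18\sum_{i=1}^j(q_i-h_i)^2\Big)\right]\le1.$$
By Markov's inequality, the integrand is at most $4$ with $p$-probability at least $3/4$. Combining this with (5), there is a set of $p$-probability at least $1/2$ on which
$$Q_T(b)\ge\frac{p(b)}{4k}\qquad\text{and}\qquad\sum_i(q_i-h_i)^2\le8\ln(8\sqrt k)=4\ln(64k).$$
This set has $Q_T$-probability at least $1/(8k)$. On it, (4) gives $\|c'-a\|^2\le R_0$. ∎

### C.2 Proof of Lemma 4.2

Let $c^*\in L$ satisfy $\|c^*-a\|^2\le\rho$. Consider any $c\in L$ with $s:=\|c-a\|^2>2\rho+512\ln(|L|/\beta)$. If $\|Z-c\|\le\|Z-c^*\|$, then
$$2\langle Z-a,c-c^*\rangle\ge s-\rho\ge s/2.$$
Since $\|c-c^*\|^2\le4s$, Hoeffding's inequality bounds the probability of this event by
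$$\exp\Big(-\frac{(s/4)^2}{8\|c-c^*\|^2}\Big)\le e^{-s/512}\le\frac{\beta}{|L|}.$$
A union bound over $c$ finishes the proof. ∎

### C.3 Proof of Theorem 4.1

Set
$$N_0=\lceil\Lambda/\eta\rceil,\qquad R_1=2(R_0+1)+512\big(\ln(KN_0)+\Lambda\big).$$
We construct lists $L_j\subset[-1,1]^j$ of size at most $K$. The invariant is that, for every $\eta$-heavy $u$, the prefix $a_{u,\le j}$ is within squared distance $R_0$ of $L_j$. The list $L_0$ consists of the empty vector. Stage $j$ uses the source restricted to its first $j$ coordinates and has three steps.

1. *Extend.* Append a zero to every point of $L_{j-1}$.
2. *Prune.* Draw $N_0$ vectors $Z$, and select for each the nearest extended point. Let $\mathcal N$ be a maximal subset of the selected points with pairwise distances greater than $2\sqrt{R_1}$. Abort if $|\mathcal N|>6k\Lambda$.
3. *Recenter.* For each $c\in\mathcal N$, apply Theorem 3.1 with $R=9R_1$, $\xi=1/4$ and $\beta=e^{-\Lambda}$. Run the procedure of Lemma 4.1 on the resulting chain $8k\Lambda$ times. Let $L_j$ consist of all outputs.

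Clearly $|L_j|\le48k^2\Lambda^2=K$. Since $e^{9R_1}=\mathrm{poly}(n,k,1/\eta)$, the running time is as claimed.

Suppose the invariant holds for $L_{j-1}$. After step 1, every heavy prefix is within squared distance $R_0+1$ of the list. Consider the following events in step 2.

- Every heavy component is sampled. This fails with probability at most $ke^{-\Lambda}$.
- Every sample from a heavy component selects a point within distance $\sqrt{R_1}$ of its mean. By Lemma 4.2, this fails with probability at most $e^{-\Lambda}$.
- The number $X$ of samples from light components is at most $5k\Lambda$. Indeed, $X$ is binomial with mean at most $k\eta N_0\le2k\Lambda$, so $\mathbb Ee^X\le e^{(e-1)2k\Lambda}\le e^{4k\Lambda}$. Hence this fails with probability at most $e^{-\Lambda}$.

On these events, the points selected by one heavy component lie within $2\sqrt{R_1}$ of each other, so at most one belongs to $\mathcal N$. Therefore $|\mathcal N|\le k+5k\Lambda\le6k\Lambda$. By maximality, each heavy prefix is within distance $3\sqrt{R_1}$ of some $c\in\mathcal N$.

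Fix one such $c$ for each heavy component. Its call to Theorem 3.1 fails with probability at most $e^{-\Lambda}$. If the call succeeds, then by Lemma 4.1 all $8k\Lambda$ outputs miss the ball of squared radius $R_0$ around the prefix with probability at most $(1-\frac1{8k})^{8k\Lambda}\le e^{-\Lambda}$.

Thus stage $j$ fails with probability at most $(3k+2)e^{-\Lambda}\le1/(200n)$. A union bound over the stages proves the theorem with $L=L_n$. ∎

### C.4 Proof of Corollary 4.1

Obtain $L$ from Lemma 2.1 and Theorem 4.1, and set
$$\xi=\tfrac12\,4^{-4R_0},\qquad p_0=\xi^2e^{-R_0/4}/k.$$
For each $c\in L$, let $x=\operatorname{sign}(c)$, breaking ties arbitrarily, and let $\tilde c=\mu\circ x$. Apply Theorem 3.1 at $\tilde c$, with $R=4R_0$, accuracy $\xi$ and $\beta=1/(100k)$. For every set $S$ with $\|Te_S\|^2/d_n\ge p_0$, output $x$ with the bits in $S$ flipped.

Apply Lemma A.1 in the standard basis. At most $1/p_0$ prefixes of each length have probability at least $p_0$, so a breadth-first search finds these sets in polynomial time. The list has size at most $K/p_0=(2k)^{O(1)}K$.

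Now let $u$ be heavy, and let $c\in L$ satisfy $\|c-a_u\|^2\le R_0$. Since $\tilde c_i$ is a point of $\{\pm\mu_i\}$ nearest to $c_i$, the vector $\delta=a_u-\tilde c$ satisfies $\|\delta\|^2\le4R_0$. Let $S$ be the set on which $x$ and $x_u$ differ. On $S$ we have $|\delta_i|=2\mu_i>1$. Hence $|S|\le4R_0$ and $|\langle\Phi(\delta),e_S\rangle|\ge2\xi$.

If the call at $\tilde c$ succeeds, then by (1),
$$\xi\le|\langle T\Phi(\delta),Te_S\rangle|\le e^{R_0/8}\|Te_S\|.$$
So $\|Te_S\|^2/d_n\ge p_0$, and $x_u$ is output. The total failure probability is at most $0.01+k\beta=0.02$. ∎

## D Omitted Proofs in Section 5

### D.1 Proof of Theorems 5.1 and 5.2

We prove both theorems together. For Theorem 5.1, let $J_1=\{i:\mu_i>1/2\}$ and $\gamma=1/2$, and obtain a paired source from Lemma 2.1. For Theorem 5.2, let $J_1=\emptyset$; the input is already a paired source. In both cases, let $J_2=[n]\setminus J_1$, so that $|a_{u,i}|\le1-\gamma$ for $i\in J_2$.

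**Step 1: parameters and centers.** Let $m=\mathrm{poly}(n,k)$ be an integer upper bound on the product of the list sizes in Theorem 4.1 and Corollary 4.1. It does not depend on $\eta$. Set $\varepsilon_1=\varepsilon/(10\sqrt m)$, and let $D$ be the least integer with $2^{-D/2}e^{R_0/\gamma}\le\varepsilon_1/2$. Then define, in order,
$$W=\Big(\frac{16}{\gamma}\Big)^{D/2},\quad H=e^{R_0/32},\quad B=\frac{10\,m^{3/2}\sqrt k\,We^{R_0/(2\gamma)}}{\varepsilon},\quad \eta=\frac{\varepsilon^2}{800HBk}.$$
Since $D=O_\gamma(\ln(2nk/\varepsilon))$, each of $W$, $H$, $B$ and $1/\eta$ is at most $(2nk/\varepsilon)^{O_\gamma(1)}$.

With this $\eta$, apply Corollary 4.1 on $J_1$ and multiply the listed strings entrywise by $\mu$. Apply Theorem 4.1 on $J_2$ and clip the listed points to $[-1+\gamma,1-\gamma]$, which cannot increase their distances to the means. An empty coordinate set contributes only the empty vector. Concatenate the two lists in all possible ways, and repeat entries to obtain a list $\mathcal C$ of exactly $m$ centers.

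With probability at least $0.97$, every heavy $u$ has a center $c(u)\in\mathcal C$ that equals $a_u$ on $J_1$ and is within squared distance $R_0$ of it on $J_2$.

For each $c\in\mathcal C$, apply Theorem 3.1 on $J_2$ with $R=R_0$, $\xi=\varepsilon_1/(2W)$ and $\beta=1/(100m)$. Call the resulting chain $T_c$. All these calls succeed with probability at least $0.99$. We assume from now on that Step 1 succeeds.

**Step 2: local approximation.** Fix $c\in\mathcal C$. For $i\in J_2$, let
$$\varphi_i(y)=\frac{y_i}{1+c_iy_i}.$$
Under $P_c$, these variables are independent, with mean zero and variance $1/(1-c_i^2)\le1/\gamma$. Thus the products $\varphi_S=\prod_{i\in S}\varphi_i$, for $S\subseteq J_2$, are orthogonal in $L^2(P_c)$, with squared norms at most $\gamma^{-|S|}$.

Define a linear map $\Psi_c$ into $L^2(P_c)$ by
$$\Psi_ce_S=4^{|S|}\varphi_S\,\mathbf 1\{|S|\le D\}.$$
Its operator norm is at most $W$. Let $w_c$ be the vector of at most $k$ functions obtained by applying $\Psi_c$ to the rows of $T_c$. Each has $L^2(P_c)$ norm at most $W$. Moreover, $w_c(y)$ is the sum of the coefficients of $t^0,\dots,t^D$ in
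$$T_c\bigotimes_{i\in J_2}\big(1,\ 4t\varphi_i(y)\big),$$
so it is efficiently computable by Lemma A.1.

Now let $u$ be heavy, let $c=c(u)$, and let $\delta$ be the restriction of $a_u-c$ to $J_2$. Then $P_{a_u}=P_c\,\ell_u$, where
$$\ell_u=\prod_{i\in J_2}(1+\delta_i\varphi_i),\qquad\|\ell_u\|_{L^2(P_c)}^2\le e^{R_0/\gamma}.\tag{6}$$
The function $\Psi_c\Phi(\delta)$ consists of the terms of $\ell_u$ with $|S|\le D$. Hence
$$\|\ell_u-\Psi_c\Phi(\delta)\|_{L^2(P_c)}^2\le\sum_{|S|>D}\prod_{i\in S}\frac{\delta_i^2}{\gamma}\le2^{-D}\prod_{i\in J_2}\Big(1+\frac{2\delta_i^2}{\gamma}\Big)\le2^{-D}e^{2R_0/\gamma}\le\frac{\varepsilon_1^2}{4}.$$
Put $\alpha_u=T_c\Phi(\delta)$. Then $\|\alpha_u\|\le H$ by (1), and $\langle\alpha_u,w_c\rangle=\Psi_cT_c^\top T_c\Phi(\delta)$. By Theorem 3.1,
$$\|\ell_u-\langle\alpha_u,w_c\rangle\|_{L^2(P_c)}\le\varepsilon_1/2+W\xi=\varepsilon_1.\tag{7}$$

**Step 3: a common feature map.** Let $\nu=\frac1m\sum_{c\in\mathcal C}P_c$. Define
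$$g(y)=\Big(\frac{P_c(y)\,w_c(y)}{\nu(y)}\Big)_{c\in\mathcal C},$$
with $g(y)=0$ if $\nu(y)=0$. Since $P_c\le m\nu$, every function $f$ satisfies
$$\|P_cf/\nu\|_{L^2(\nu)}\le\sqrt m\,\|f\|_{L^2(P_c)}.\tag{8}$$
Let $P^{\mathrm h}=\sum_{u\text{ heavy}}\pi_uP_{a_u}$. It vanishes wherever $\nu$ does, and $\|P-P^{\mathrm h}\|_1\le k\eta$. Write $r=P^{\mathrm h}/\nu$.

Form $\alpha^*$ by placing $\pi_u\alpha_u$ in block $c(u)$ and summing over the heavy $u$. Then $\|\alpha^*\|\le H$. By (6)–(8) and the triangle inequality,
$$\|r-\langle\alpha^*,g\rangle\|_{L^2(\nu)}\le\frac{\varepsilon}{10},\qquad\|r\|_{L^2(\nu)}\le\sqrt m\,e^{R_0/(2\gamma)},\qquad\mathbb E_\nu\|g\|^2\le m^2kW^2.\tag{9}$$
Let $\Omega=\{y:\|g(y)\|\le B\}$ and $\tilde g=g\mathbf 1_\Omega$. By Cauchy–Schwarz and Markov's inequality,
$$P^{\mathrm h}(\Omega^c)\le\|r\|_{L^2(\nu)}\,\nu(\Omega^c)^{1/2}\le\sqrt m\,e^{R_0/(2\gamma)}\cdot\frac{m\sqrt k\,W}{B}=\frac{\varepsilon}{10}.\tag{10}$$

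**Step 4: least squares.** Define
$$F(\alpha)=\mathbb E_\nu\langle\alpha,\tilde g\rangle^2-2\sum_yP^{\mathrm h}(y)\langle\alpha,\tilde g(y)\rangle=\|\langle\alpha,\tilde g\rangle-r\mathbf 1_\Omega\|_{L^2(\nu)}^2-\|r\mathbf 1_\Omega\|_{L^2(\nu)}^2.$$
Let $\hat\Sigma$ be the average of $\tilde g\tilde g^\top$ over $N$ draws from $\nu$. Let $\hat v$ be the average of $\tilde g$ over $N$ draws from $P$. Set $\hat F(\alpha)=\alpha^\top\hat\Sigma\alpha-2\langle\alpha,\hat v\rangle$. For all $\|\alpha\|\le H$,
$$|\hat F(\alpha)-F(\alpha)|\le H^2\|\hat\Sigma-\mathbb E\hat\Sigma\|+2H\|\hat v-\mathbb E\hat v\|+2HBk\eta.$$
The last term equals $\varepsilon^2/400$. The first two have total expectation at most $(H^2B^2+2HB)/\sqrt N$. For a polynomial $N$, their sum is at most $\varepsilon^2/400$ with probability at least $0.99$.

Let $\hat\alpha$ minimize the convex quadratic $\hat F$ over $\|\alpha\|\le H$. Then $F(\hat\alpha)\le F(\alpha^*)+\varepsilon^2/100$, and (9) gives
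$$\|\langle\hat\alpha,\tilde g\rangle-r\mathbf 1_\Omega\|_{L^2(\nu)}^2\le\varepsilon^2/50.$$
We output
$$\hat P(y)=\nu(y)\max\{\langle\hat\alpha,\tilde g(y)\rangle,0\}.$$
Taking the positive part cannot increase the distance to $r\mathbf 1_\Omega\ge0$. Using (10), we conclude that
$$\|\hat P-P\|_1\le\frac{\varepsilon}{\sqrt{50}}+\frac{\varepsilon}{10}+k\eta\le\frac\varepsilon2.$$

The function $\hat P$ is efficiently evaluable. Since $\hat P\le HB\,\nu$ and $\|\hat P\|_1\ge1/2$, rejection sampling from $\nu$ takes at most $2HB$ trials in expectation. The total failure probability is at most $0.05$. For Theorem 5.1 we have $\gamma=1/2$, so all exponents are absolute. ∎

### D.2 Proof of Corollary 5.1

Let $N$ bound the number of samples used in Theorem 5.1. Run that algorithm for every common rate in a grid of spacing $\varepsilon/(100nN)$, discarding runs that abort. Its time bound holds for any input, and every output satisfies $0\le\hat P\le HB\,\nu$ for an explicit samplable $\nu$.

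Let $P'$ be the report distribution at the grid point nearest to the true rate. Then $\|P-P'\|_1\le\varepsilon/(100N)$, so $N$ samples from $P$ and from $P'$ can be coupled to agree with probability at least $0.99$. Hence, with probability at least $0.94$, some candidate $\hat P_*$ satisfies $\|\hat P_*-P\|_1\le2\varepsilon$.

We select a candidate by minimum distance (Devroye & Lugosi, 2001). Let $\mathcal T$ consist of the functions $\operatorname{sign}(\hat P_s-\hat P_{s'})$ over all pairs of candidates, and put
$$\Delta_s=\max_{t\in\mathcal T}\Big|\sum_y\big(\hat P_s(y)-P(y)\big)t(y)\Big|.$$
By sampling from $P$ and from the corresponding distributions $\nu$, we estimate all $\Delta_s$ within $\varepsilon$ in polynomial time, with probability at least $0.99$. The candidate $s$ with the smallest estimate has $\Delta_s\le\Delta_*+2\varepsilon\le4\varepsilon$. Therefore
$$\|\hat P_s-\hat P_*\|_1\le\Delta_s+\Delta_*\le6\varepsilon,$$
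and $\|\hat P_s-P\|_1\le8\varepsilon$. Replace $\varepsilon$ by $\varepsilon/16$. The selected candidate then has mass at least $1/2$, so its rejection sampler is efficient. ∎

### D.3 Proof of Corollary 5.2

Let $V_i(y)=\sum_u\pi_ux_{u,i}P_{a_u}(y)$. Every rule $f$ satisfies
$$\Pr[f(Y)\ne x_{U,i}]=\frac12-\frac12\sum_yf(y)V_i(y),$$
so $\operatorname{sign}(V_i)$ is optimal. Let $y^\pm$ denote $y$ with its $i$-th bit set to $\pm1$. Since $x_{u,i}(1+\mu_ix_{u,i}y_i)=x_{u,i}+\mu_iy_i$,
$$V_i(y)=\frac{P(y^+)-P(y^-)}{2\mu_i}+\frac{\mu_iy_i}{2}\big(P(y^+)+P(y^-)\big).$$
Define $\hat V_i$ by substituting $\hat P$ for $P$, and set $\hat x_i=\operatorname{sign}(\hat V_i)$. The excess error is the sum of $|V_i(y)|$ over the points where the signs disagree. It is therefore at most
$$\|\hat V_i-V_i\|_1\le(\mu_i^{-1}+\mu_i)\|\hat P-P\|_1.$$
Apply Theorem 5.1 with accuracy $\varepsilon\mu_{\min}/2$. ∎

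### D.4 Proof of Corollary 5.3

Note that $k\le1/\eta$. Obtain $L$ from Lemma 2.1 and Theorem 4.1. Draw $N=\lceil32\Lambda/(\eta\mu^2)\rceil$ fresh reports, and assign each to its nearest point of $L$. By Theorem 4.1 and Lemma 4.2, with probability at least $0.98$ every assigned point is within squared distance
$$R_2=2R_0+512\ln(100KN)=O\Big(\ln\frac{2n}{\eta\mu}\Big)$$
of the mean of the report's component.

The squared distance between two means is $4\mu^2$ times the Hamming distance between their strings. For large enough $C$, it exceeds $16R_2$. Thus two reports come from the same string exactly when their assigned points are within distance $2\sqrt{R_2}$. This recovers the true partition of the reports.

By the Chernoff bound, every class of the true partition has at least $\eta N/2\ge16\Lambda/\mu^2$ reports, except with probability $ke^{-4\Lambda}$. Condition on the hidden labels. By Hoeffding's inequality, the coordinatewise majority of every class equals its string, except with probability $nke^{-8\Lambda}$. We output these majorities. The total failure probability is less than $0.1$. ∎
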